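# On the Best Approximation of Intermediate Sample Quantiles and Trimmed Sums by U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahadur–Kiefer type representations approximate a sample quantile by a U-statistic of degree one, and a trimmed sum by a U-statistic of degree two. We determine, up to constant factors, the smallest error that U-statistics of degree $m$ with arbitrary kernels can attain outside an event of probability $e^{-L}$. For the $k$-th of $n$ uniform order statistics, with $r=k\wedge(n-k)$, the error has order $n^{-1}(r^{1/4}L^{3/4}m^{-1/2}+L)$ until $m$ reaches the order $\sqrt{rL}$, where it drops to zero. We prove this for general distributions, together with its counterpart for trimmed sums. In particular, the remainder bounds of Gribkova and Helmers, including their logarithmic factors, cannot be improved by any U-statistic of bounded degree. We also find the exact asymptotics of the best mean square error for uniform order statistics, where the factor $m^{-1/2}$ is replaced by $m^{-1/4}$.

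## 1. Introduction

The representation of Bahadur [4] and Kiefer [11] replaces a sample quantile by an average of independent random variables, with an error of order $n^{-3/4}$ up to logarithms. For a smooth statistic, a linear approximation is improved by adding quadratic and higher terms, and each new degree gains a factor $n^{-1/2}$.

In this paper we ask what a higher degree gains for a central or intermediate sample quantile, and for a trimmed sum. The kernels may be chosen freely. They may depend on the sample size and on the underlying distribution, and they need not be integrable.

Let $X_1,\dots,X_n$ be independent random variables with distribution function $F$, order statistics $X_{1:n}\le\dots\le X_{n:n}$ and empirical distribution function $F_n$. Write $F^{-1}$ for the left-continuous inverse of $F$. For $1\le k<n$ put $p=k/n$, $r=k\wedge(n-k)$ and $\xi=F^{-1}(p)$. Given a real Borel function $G$, we study
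$$
Y_0=G(X_{k:n}),\qquad Y_1=\frac1n\sum_{i=1}^kG(X_{i:n}). \tag{1.1}
$$
The signed sum over the order statistics between the sample quantile and the population quantile is
$$
V=\frac1n\sum_{i=1}^n\bigl(G(X_i)-G(\xi)\bigr)\mathbf 1\{X_i\le\xi\}+pG(\xi)-Y_1 .
$$
It differs from $-Y_1$ by a linear statistic, so approximating $V$ and approximating $Y_1$ are the same problem.

Put $v=G'(\xi)/F'(\xi)$. Gribkova and Helmers [8] proved the representations
$$
Y_0=G(\xi)-v\,(F_n(\xi)-p)+R_0,\qquad V=-\tfrac12v\,(F_n(\xi)-p)^2+R_1 . \tag{1.2}
$$
If $r\to\infty$ and a regularity condition holds, then for each $\gamma>0$ their remainders satisfy
$$
|R_0|\le A|v|\,\frac{r^{1/4}(\log r)^{3/4}}{n},\qquad |R_1|\le A|v|\,\frac{r^{3/4}(\log r)^{5/4}}{n^2} \tag{1.3}
$$
outside an event of probability $O(r^{-\gamma})$, with $A$ independent of $n$. Their purpose was to approximate slightly trimmed sums by U-statistics, and the second bound reappears as the remainder of the Edgeworth expansion in [9]. It is therefore natural to ask whether some other U-statistic does better.

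Much is known about the particular remainders in (1.2). For fixed $p$, Kiefer [11] found the limit law and the exact almost sure order of $R_0$, and Duttweiler [6] found its mean square. Einmahl and Mason [7] obtained tail versions of the Bahadur–Kiefer theorem. The remainder $R_1$ is essentially the Vervaat error, whose exact behaviour was described by Csáki, Csörgő, Földes, Shi and Zitikis [5]. Each of these results concerns one prescribed approximation. We know of no earlier lower bound in probability that covers all kernels, even in degree one.

We show that (1.3) is optimal among all U-statistics of bounded degree. Degree $m$ gains exactly a factor $m^{-1/2}$ in the first bound and $m^{-3/2}$ in the second, as long as $m\le\sqrt{r/\log r}$. Our estimates are non-asymptotic and hold uniformly in the rank, the degree and the exceptional probability.

The closest earlier work on the method comes from complexity theory. There, degree of order $\sqrt{n\log(1/\varepsilon)}$ is what is needed to represent the majority function exactly with error probability $\varepsilon$; see Smolensky [12], Alman and Williams [2] and S. Srinivasan [14]. The zero-error part of our results is an analogue of this fact. For approximations with nonzero error we need a further lemma on the discrete cube (Lemma 6.3). Its proof combines the dimension count of Aspnes, Beigel, Furst and Rudich [3] with the classical decomposition of the cube into symmetric Jordan chains [13]. We also use Jackson's kernel and a Bernoulli decomposition in the sense of [1].

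## 2. Statement of results

Let $\mathcal U_m$ be the class of statistics
$$
T=\sum_{S\subset\{1,\dots,n\},\ |S|\le m}T_S(X_i,\ i\in S),
$$
where the $T_S$ are arbitrary real Borel functions. It contains all complete, incomplete and weighted U-statistics and V-statistics of degree at most $m$. For a statistic $Y$ and $L>0$ define
$$
e_m(Y;L)=\inf\bigl\{\delta\ge0:\ \mathbf P(|Y-T|>\delta)\le e^{-L}\ \text{ for some }T\in\mathcal U_m\bigr\}.
$$
Note that $e_m(V;L)=e_m(Y_1;L)$ for $m\ge1$. Put
$$
\rho=\sqrt{rL},\qquad w=\frac\rho m,\qquad I=[a,b]=\Bigl[p-\frac{4\rho}n,\ p+\frac{4\rho}n\Bigr],\qquad H=G\circ F^{-1}.
$$
We use two conditions.

$[A_1]$. *$3\le L\le r/64$.*

$[A_2]$. *$F$ is continuous at the points of $F^{-1}(I)$, and $H$ has a bounded derivative on $I$.*

Condition $[A_1]$ gives $L\le\rho\le r/8$, so that $I\subset(0,1)$. Define
$$
v=H'(p),\qquad v_*=\inf_I|H'|,\qquad \Psi=\sup_I|H'-v|.
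$$
For $L=\gamma\log r$, the quantity $\Psi$ is the modulus used in [8]. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 2.1.** *Suppose that $[A_1]$ and $[A_2]$ hold, $j\in\{0,1\}$ and $m\ge j+1$. Then*
$$
e_m(Y_j;L)\le\frac Cn\Bigl(\frac wn\Bigr)^j\Bigl\{|v|\bigl(\sqrt{wL}+L\bigr)+\Psi\,(w+L)\Bigr\}. \tag{2.1}
$$
*Moreover, if $m\ge15\rho$, then $\mathbf P(Y_j\ne T)\le e^{-L}$ for some $T\in\mathcal U_m$.*

The approximating statistics are symmetric and explicit; see (3.3). Our main result is the converse.

**Theorem 2.2.** *There are absolute constants $\eta>0$ and $L_0\ge1/\eta$ with the following property. Suppose that $[A_1]$ and $[A_2]$ hold, $L\ge L_0$, $j\in\{0,1\}$ and $1\le m\le\eta\rho$. Then*
$$
e_m(Y_j;L)\ge\frac cn\Bigl(\frac wn\Bigr)^jv_*\bigl(\sqrt{wL}+L\bigr). \tag{2.2}
$$

The two bounds match under the following condition, which corresponds to the one under which (1.3) is proved in [8].

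$[A_3]$. *$v\neq0$ and $\Psi\le|v|\min\{1/2,\ K(L/r)^{1/4}\}$, where $K$ is a constant.*

**Corollary 2.1.** *Suppose that $[A_1]$–$[A_3]$ hold and $L\ge L_0$. Up to factors depending only on $K$, the errors are as follows, where $m\geq 2$ in the last column.*

| Degree | $e_m(Y_0;L)/\lvert v\rvert$ | $e_m(Y_1;L)/\lvert v\rvert$ |
|---|---|---|
| $1\le m\le\sqrt{r/L}$ | $r^{1/4}L^{3/4}m^{-1/2}n^{-1}$ | $r^{3/4}L^{5/4}m^{-3/2}n^{-2}$ |
| $\sqrt{r/L}\le m\le\eta\sqrt{rL}$ | $L\,n^{-1}$ | $r^{1/2}L^{3/2}m^{-1}n^{-2}$ |
| $m\ge15\sqrt{rL}$ | $0$ | $0$ |

Indeed, $[A_3]$ gives $v_*\ge|v|/2$. Also, $w\le\rho$ implies $(L/r)^{1/4}w\le\sqrt{wL}$, so the second term in (2.1) is absorbed by the first.

Taking $L=\gamma\log r$ or $L=\gamma\log n$ in the first row gives the optimality of (1.3).

**Corollary 2.2.** *Let $r\to\infty$, and fix $\gamma>0$ and $m\ge j+1$. Suppose that $[A_2]$ and $[A_3]$ hold for $L=\gamma\log r$, with $K$ independent of $n$. Then $e_m(Y_j;\gamma\log r)$ has exactly the order of the bound for $R_j$ in (1.3). If $r^{-1}\log n\to0$, the same statement holds with $\log n$ in place of $\log r$ throughout.*

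For degrees $m=m_n\ge2$ that may grow with $n$, we obtain two thresholds.

**Corollary 2.3.** *Let $r\to\infty$. Suppose that, for each fixed $L$, conditions $[A_2]$ and $[A_3]$ hold for all large $n$, with $K$ independent of $n$. Let $j\in\{0,1\}$.*

*(i) There are $T_n\in\mathcal U_{m_n}$ with $Y_j-T_n=o_P\bigl(|v|\,r^{(2j+1)/4}n^{-j-1}\bigr)$ if and only if $m_n\to\infty$.*

*(ii) There are $T_n\in\mathcal U_{m_n}$ with $\mathbf P(Y_j=T_n)\to1$ if and only if $m_n/\sqrt r\to\infty$.*

*Proof.* For sufficiency, apply Theorem 2.1 with each fixed $L$ and use a diagonal argument. For necessity, suppose that $m_n$, respectively $m_n/\sqrt r$, is bounded along a subsequence. Apply Theorem 2.2 with a fixed $L\ge L_0$ so large that $m_n\le\eta\sqrt{rL}$ along that subsequence. $\square$

**Example 2.1.** Suppose that $H'\neq0$ and $(u\wedge(1-u))\,|H''(u)|\le K_1|H'(u)|$ on $I$. Integration gives $|\log(H'(u)/v)|\le8K_1\sqrt{L/r}$ on $I$, so $[A_3]$ holds when $L/r$ is small enough. For $G(x)=x$, this covers central and intermediate quantiles of the normal, exponential, Gumbel, Pareto and Cauchy distributions.

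Our last result concerns mean square approximation, where the optimum is given by truncating the Hoeffding decomposition [10].

**Theorem 2.3.** *Let $F$ be uniform on $(0,1)$, let $m\ge1$ be fixed, and let $r\to\infty$. Then, minimizing over $T\in\mathcal U_m$ with square integrable kernels,*
$$
\min_T\mathbf E(X_{k:n}-T)^2\sim\frac{\Gamma(m-1/2)}{\pi\,\Gamma(m)}\ \frac{\sqrt{p(1-p)}}{n^{3/2}} . \tag{2.3}
$$

**Remark 2.1.** By (2.3), the best root mean square error decreases in the degree like $m^{-1/4}$. For fixed $L$, the best error in probability decreases like $m^{-1/2}$. The two problems thus have different answers, and Theorem 2.2 cannot be read off from the variances of the Hoeffding components.

The theorems are proved in Sections 3–5. Three auxiliary lemmas are proved in the Appendix.

## 3. Proof of Theorem 2.1

We may take $X_i=F^{-1}(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. Let $N(u)=\#\{i:U_i\le u\}$. For $u\in I$, condition $[A_2]$ gives $N(u)=nF_n(F^{-1}(u))$, so $N(u)\in\mathcal U_1$.

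For $u\in I$ the variance of $N(u)$ is at most $3r/2$, and Bernstein's inequality gives $\mathbf P(|N(u)-nu|\ge3\rho)\le2e^{-2L}$. Hence
$$
E=\{k-7\rho<N(a)<k-\rho,\ \ k+\rho<N(b)<k+7\rho\}\quad\text{satisfies}\quad\mathbf P(E^c)\le4e^{-2L}. \tag{3.1}
$$

Put $\phi_0(x)=\mathbf 1\{x>0\}$ and $\phi_1(x)=x_+$, and let
$$
W_0=H(a),\qquad W_1=kH(a)+\sum_{i=1}^n\bigl(H(U_i)-H(a)\bigr)\mathbf 1\{U_i\le a\}.
$$
We have $\mathbf 1\{U_{k:n}>u\}=\phi_0(k-N(u))$ and $\#\{i\le k:U_{i:n}>u\}=\phi_1(k-N(u))$. Therefore, on $E$,
$$
n^jY_j=W_j+\int_a^b\phi_j(k-N(u))H'(u)\,du,\qquad
\sum_{i=N(a)}^{N(b)-1}\phi_j(k-i)=\binom{k-N(a)+j}{j+1}. \tag{3.2}
$$

For a polynomial $q$ of degree at most $m-1$, define
$$
T=W_j+\int_a^bq(k-N(u))H'(u)\,du+\frac vn\Biggl[\binom{k-N(a)+j}{j+1}-\sum_{i=N(a)}^{N(b)-1}q(k-i)\Biggr]. \tag{3.3}
$$
The binomial coefficient is read as a polynomial of degree $j+1$ in $N(a)$. The last sum equals $Q(N(b))-Q(N(a))$ for a polynomial $Q$ of degree at most $m$. Thus $T\in\mathcal U_m$.

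Let $\varepsilon_i=\phi_j(k-i)-q(k-i)$ if $|k-i|\le7\rho$, and $\varepsilon_i=0$ otherwise. By (3.2), on $E$,
$$
n^jY_j-T=v\Biggl[\int_a^b\varepsilon_{N(u)}\,du-\frac1n\sum_{i=N(a)}^{N(b)-1}\varepsilon_i\Biggr]+\int_a^b\varepsilon_{N(u)}\bigl(H'(u)-v\bigr)\,du. \tag{3.4}
$$
If $m\ge15\rho$, let $q$ interpolate $\phi_j$ at all integers of $[-7\rho,7\rho]$. Then (3.4) vanishes, which proves the second assertion.

To prove (2.1), take $q$ from Lemma 6.1 with $R=7\rho$. Then
$$
\max_i|\varepsilon_i|\le Cw^j,\qquad\sum_i|\varepsilon_i|\le Cw^j(1+w),\qquad\sum_i\varepsilon_i^2\le Cw^{2j}(1+w). \tag{3.5}
$$

Write the spacings $D_i=U_{i+1:n}-U_{i:n}$, $0\le i\le n$, as $D_i=\zeta_i/Z$. Here $U_{0:n}=0$, $U_{n+1:n}=1$, the $\zeta_i$ are independent standard exponential variables, and $Z=\sum_i\zeta_i$. For $|\lambda|\le1/2$ we have $\log\mathbf Ee^{\lambda(\zeta_i-1)}\le\lambda^2$. Doob's inequality therefore gives, for any real vector $x$,
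$$
\mathbf P\Bigl(\max_l\Bigl|\sum_{i\le l}x_i(\zeta_i-1)\Bigr|>3\|x\|_2\sqrt L+4\|x\|_\infty L\Bigr)\le2e^{-2L}.
$$
Apply this with $x_i=\varepsilon_i$, with $x_i=|\varepsilon_i|$ and with $x_i=1$, recalling that $L\le n/128$. Put $\Delta=\sqrt{wL}+L$. Outside an event of probability $6e^{-2L}$ we obtain
$$
\max_l\Bigl|\sum_{i\le l}\varepsilon_i(\zeta_i-1)\Bigr|\le Cw^j\Delta,\qquad
\sum_i|\varepsilon_i|\zeta_i\le Cw^j(w+L),\qquad
\Bigl|\frac nZ-1\Bigr|\le C\sqrt{\frac Ln}. \tag{3.6}
$$
Each of the gaps $a-U_{N(a):n}$ and $b-U_{N(b):n}$ exceeds $2L/n$ with probability at most $(1-2L/n)^n\le e^{-2L}$.

Suppose that $E$ and (3.6) hold and that both gaps are at most $2L/n$. We have
$$
\int_a^b\varepsilon_{N(u)}\,du=\sum_{i=N(a)}^{N(b)-1}\varepsilon_iD_i-\varepsilon_{N(a)}\bigl(a-U_{N(a):n}\bigr)+\varepsilon_{N(b)}\bigl(b-U_{N(b):n}\bigr).
$$
Since $w,L\le n$, the bracket in (3.4) is therefore at most
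$$
\frac{Cw^j}n\Bigl(\Delta+(w+L)\sqrt{L/n}+L\Bigr)\le\frac{Cw^j\Delta}n
$$
in absolute value. The last integral in (3.4) is bounded in absolute value by $\Psi\sum_i|\varepsilon_i|D_i\le C\Psi w^j(w+L)/n$. The total exceptional probability is at most $12e^{-2L}\le e^{-L}$. Division by $n^j$ gives (2.1). $\square$

## 4. Proof of Theorem 2.2

We keep the notation $U_i$, $N(u)$ and $E$, and assume $v_*>0$. Suppose that $T\in\mathcal U_m$ satisfies
$$
\mathbf P(|n^jY_j-T|>\delta)\le e^{-L}. \tag{4.1}
$$
We shall construct two uniform samples that depend on the same fair coins. The difference of the two values of $T$ is a polynomial of degree at most $m$ in the coins. The difference of the two values of $Y_j$ depends only on the number of heads, and it oscillates too fast to be close to such a polynomial.

**Parameters.** Let $\eta\le1/24$ be a small absolute constant, to be fixed below, and let $L\ge1/\eta$. The constants $c,C$ in this section do not depend on $\eta$. Put
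$$
\ell=\eta L\ge1,\qquad M=12m\lceil m/\ell\rceil,\qquad t=\lceil\eta w\rceil,\qquad s=2t .
$$
Since $m\le\eta\rho$, we have $\eta w\le t\le2\eta w$. If $m\le\ell$, then $M=12m$; otherwise $M\le24m^2/\ell$. In both cases
$$
sm\le4\eta\rho,\qquad sM\le96\eta r,\qquad s^2M\le C\eta r\,(1+\ell/M),\qquad \frac{12m^2}\ell\le M\le12m^2. \tag{4.2}
$$

**The coins.** Call an observation *inner* if it falls in $I$, and *outer* otherwise. First reveal which observations are inner, and let $\nu$ be their number. Given this information, all observations are independent, and each is uniform on $I$ or on $(0,1)\setminus I$. Since $\mathbf E\nu=8\rho\le n/2$, we have $\mathbf P(\nu\le3n/4)\ge1/3$.

Let $\theta_0$ be the constant of Lemma 6.2, and put $B=\lceil2M/\theta_0\rceil$ and $n_0=\lfloor n/(4B)\rfloor$. If $\nu\le3n/4$, divide the first $Bn_0$ outer observations, in the order of their labels, into $B$ blocks of size $n_0$.

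For small $\eta$, (4.2) gives $n_0\ge n/(8B)$. The number of points of a block lying to the left of $a$ is binomial. Denote its probabilities by $\mathsf b(i)$. Its variance satisfies
$$
\tau^2\ge n_0\,a(1-b)\ge\frac{n_0r}{8n}\ge\frac{cr}M .
$$
By (4.2) we can fix $\eta$ so small that also $s\le\tau^2/8$ and $2s^2/\tau^2\le1+\ell/M$. Lemma 6.2 then gives
$$
\sum_i\mathsf b(i)\wedge\mathsf b(i+s)\ge\theta:=\theta_0e^{-\ell/M}. \tag{4.3}
$$

Choose $i$ with probability proportional to $\mathsf b(i)\wedge\mathsf b(i+s)$. Draw configurations $x^0$ and $x^1$ from the law of a block, conditioned to have $i+s$ and $i$ points, respectively, to the left of $a$. By (4.3), $\theta$ times the law of either configuration is dominated by the law of a block.

We may therefore generate the blocks independently as follows. With probability $\theta$ a block is *active*: a pair $(x^0,x^1)$ is drawn, and an independent fair coin selects one of its members. Otherwise the block is drawn from the residual law.

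Let $\Omega_1$ be the event that $\nu\le3n/4$ and at least $M+1$ blocks are active. By Chebyshev's inequality, a binomial variable with parameters $(B,\theta_0)$ exceeds $M$ with probability at least $1/2$. Retaining each success with probability $e^{-\ell/M}$, we see that
$$
\mathbf P(\Omega_1)\ge\tfrac16e^{-(M+1)\ell/M}\ge\tfrac16e^{-2\ell}.
$$

Let $\sigma_0,\sigma_1,\dots,\sigma_M\in\{0,1\}$ be the coins reserved for the first $M+1$ active blocks. Write $\sigma=(\sigma_1,\dots,\sigma_M)$ and $|\sigma|=\sigma_1+\dots+\sigma_M$. Let $\mathcal F$ be generated by all the randomness except these $M+1$ coins and the positions of the inner points. On $\Omega_1$,
$$
k-N(a)=\kappa+s(\sigma_0+|\sigma|), \tag{4.4}
$$
where $\kappa$ is an $\mathcal F$-measurable integer. Given $\mathcal F$, this variable is symmetric about $\kappa^*=\kappa+s(M+1)/2$. Put
$$
\Omega_2=\Omega_1\cap\{\rho<\kappa^*<\nu-\rho,\ \ \nu<14\rho\}\in\mathcal F .
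$$
On $E$ we have $\rho<k-N(a)<\nu-\rho$ and $\nu<14\rho$. By symmetry, $\mathbf P(E^c\mid\mathcal F)\ge1/2$ on $\Omega_1\setminus\Omega_2$. Hence (3.1) gives
$$
\mathbf P(\Omega_2)\ge\tfrac16e^{-2\ell}-8e^{-2L}\ge\tfrac1{12}e^{-2\ell}. \tag{4.5}
$$

**The second sample.** Work on $\Omega_2$, and let $y_1<\dots<y_\nu$ be the inner points. Let $\mathcal O$ be the set of odd integers $l$ with $|l-M/2|\le m$; it has at least $m$ elements. Put
$$
i_l=\kappa+sl,\qquad z_l=i_l+jt .
$$
For $l\in\mathcal O$, the index intervals $[z_l-t,z_l+t]$ are disjoint. They lie within distance $s(m+1)<\rho$ of $\kappa^*$, and hence in $[1,\nu]$. Define
$$
\alpha_l=y_{z_l}-y_{z_l-t},\qquad\beta_l=y_{z_l+t}-y_{z_l}.
$$

For each $l\in\mathcal O$, apply to the inner points the increasing map of $[y_{z_l-t},y_{z_l+t}]$ onto itself that sends $y_{z_l}$ to $y_{z_l-t}+\beta_l$ and is affine on each side of $y_{z_l}$. Leave all other points and all labels unchanged. Call the new inner points $y_1'<\dots<y_\nu'$ and the new sample $U'$. Off $\Omega_2$, put $U'=U$.

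The sample $U'$ again consists of independent uniform variables. To see this, represent the $\nu+1$ spacings of $I$ as normalized independent exponential variables. For each $l$, our map exchanges the totals of two groups of $t$ such variables and preserves the proportions within each group. The totals are identically distributed and are independent of each other and of the proportions. So the law of the inner points, given $\mathcal F$ and the coins, is unchanged. In particular, (4.1) holds for $U'$.

**A polynomial on the cube.** Put $d_i=H(y_i)-H(y_i')$ for $1\le i\le\nu$, and $d_i=0$ for all other integers $i$. The two samples have the same outer points, so
$$
Y_0(U)-Y_0(U')=d_{k-N(a)},\qquad nY_1(U)-nY_1(U')=\sum_{i\le k-N(a)}d_i . \tag{4.6}
$$

Condition on $\mathcal F$ and on the inner points. Each observation of $U$ or $U'$ now depends on at most one coin. Hence $D(\sigma_0,\sigma)=T(U)-T(U')$ is a polynomial of degree at most $m$ in the coins. Define
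$$
\begin{aligned}
\Phi(\sigma)&=D(0,\sigma),& h(l)&=d_{i_l}&&\text{if }j=0,\\
\Phi(\sigma)&=D(1,\sigma)-D(0,\sigma),& h(l)&=\sum_{i_l<i\le i_{l+1}}d_i&&\text{if }j=1 .
\end{aligned}
$$
Only the indices in the open intervals $(z_l-t,z_l+t)$, $l\in\mathcal O$, were moved. In both cases, therefore, $h(l)=0$ for even $l$.

By (4.4) and (4.6), $\Phi(\sigma)-h(|\sigma|)$ is a signed sum of at most four values of $T-n^jY_j$. They correspond to the two samples and the two values of $\sigma_0$. For each sample, the two probabilities of an error greater than $\delta$ add up to at most $2e^{-L}$. Thus
$$
\mathbf P\bigl(\Omega_2\cap\{|\Phi(\sigma)-h(|\sigma|)|>4\delta\}\bigr)\le4e^{-L}.
$$
By (6.1) and (4.2),
$$
2^{-M}\binom M{M/2-3m}\ge(2M)^{-1/2}e^{-36m^2/M}\ge\frac{e^{-3\ell}}{5m}.
$$
Apply Lemma 6.3 conditionally, with $4\delta$ in place of $\delta$, and take expectations. This gives
$$
4e^{-L}\ge\frac{e^{-3\ell}}{45m}\sum_{l\in\mathcal O}\mathbf P\bigl(\Omega_2\cap\{|h(l)|>32\delta\}\bigr). \tag{4.7}
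$$

**The size of $h$.** Fix $l\in\mathcal O$ and condition on $\mathcal F$, on the event $\Omega_2$. By Darboux's theorem, $H'$ has constant sign on $I$. All points with indices in $(z_l-t,z_l+t)$ move in the same direction, so the corresponding $d_i$ have the same sign. For $z_l-t<i\le z_l$,
$$
|y_i-y_i'|=|\alpha_l-\beta_l|\,\frac{y_i-y_{z_l-t}}{\alpha_l}.
$$
The sum of the fractions on the right is independent of $(\alpha_l,\beta_l)$. It is distributed as one plus a sum of $t-1$ independent uniform variables, so it exceeds $t/2$ with probability at least $1/2$. When this happens, for either value of $j$,
$$
|h(l)|\ge\tfrac12v_*t^j|\alpha_l-\beta_l|. \tag{4.8}
$$

Next, $\alpha_l-\beta_l$ is distributed as
$$
\frac{8\rho}n\cdot\frac{Z_1-Z_2}{Z_1+Z_2+Z_3},
$$
where $Z_1,Z_2,Z_3$ are independent gamma variables with shapes $t$, $t$ and $\nu+1-2t$. Put $x=\sqrt{t\ell}+\ell$. By Stirling's formula, the density of $Z_1$ at $t+y$, $y\ge0$, is at least
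$$
\frac{\sqrt t}{e(t+y)}\exp\bigl\{-y+t\log(1+y/t)\bigr\}\ge\frac{\sqrt t}{e(t+y)}\exp\Bigl\{-\min\Bigl(y,\frac{y^2}{2t}\Bigr)\Bigr\}.
$$
For $x\le y\le2x$ the minimum is at most $8\ell$. Since $x\ge\sqrt t$, integration over this range gives
$$
\mathbf P(Z_1\ge t+x)\ge\frac{e^{-8\ell}}{3e}.
$$
Each of the events $Z_2\le t$ and $Z_3\le\nu+1$ has probability at least $1/2$. When all three events occur,
$$
\frac{Z_1-Z_2}{Z_1+Z_2+Z_3}\ge\frac x{2t+x+\nu+1}\ge\frac{cx}\rho .
$$
Together with (4.8), this yields an absolute constant $c_1>0$ such that, on $\Omega_2$,
$$
\mathbf P\bigl(|h(l)|\ge c_1v_*t^jx/n\ \big|\ \mathcal F\bigr)\ge ce^{-8\ell}. \tag{4.9}
$$

Suppose that $32\delta<c_1v_*t^jx/n$. Then (4.5), (4.7) and (4.9) imply
$$
4e^{-L}\ge ce^{-13\ell}\ge ce^{-13L/24}.
$$
This is false for $L\ge L_0$ if $L_0$ is large enough. Consequently
$$
\delta\ge\frac{c_1}{32}\,\frac{v_*t^jx}n\ge\frac{c_1\eta^{j+1}}{32}\,\frac{v_*w^j(\sqrt{wL}+L)}n .
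$$
Since $\eta$ is an absolute constant, division by $n^j$ gives (2.2). $\square$

## 5. Proof of Theorem 2.3

Let $\beta$ be the density of $U_{k:n}$, and put $\mu=k/(n+1)$ and $\tau=\sqrt{p(1-p)/n}$. Write $(n)_d=n!/(n-d)!$. Let $V_d$ be the total variance of the Hoeffding components of $U_{k:n}$ of order $d$. The minimum in (2.3) equals $\operatorname{Var}U_{k:n}-\sum_{d=1}^mV_d$.

We have $U_{k:n}=\int_0^1\mathbf 1\{N(u)<k\}\,du$. The integrand is a symmetric multilinear function of the variables $\mathbf 1\{U_i\le u\}$, and its expectation has derivative $-\beta(u)$. For $|S|=d\ge1$, its coefficient of $\prod_{i\in S}(\mathbf 1\{U_i\le u\}-u)$ is therefore $-\beta^{(d-1)}(u)/(n)_d$. It follows that
$$
V_d=\frac1{d!\,(n)_d}\iint\beta^{(d-1)}(u)\,\beta^{(d-1)}(z)\,(u\wedge z-uz)^d\,du\,dz. \tag{5.1}
$$
We split the kernel as
$$
(u\wedge z-uz)^d=u^d(1-z)^d-(u-z)_+\sum_{i=0}^{d-1}\bigl(u(1-z)\bigr)^i\bigl(z(1-u)\bigr)^{d-1-i}. \tag{5.2}
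$$

Let $\psi_n(x)=\tau\beta(p+\tau x)$, and let $\varphi$ be the standard normal density. We claim that, for all fixed $i$ and $l$,
$$
\int(1+|x|)^l\,\bigl|\psi_n^{(i)}(x)-\varphi^{(i)}(x)\bigr|\,dx\to0. \tag{5.3}
$$
Indeed, $\beta^{(i)}(u)=\beta(u)(u(1-u))^{-i}Q_i(u)$, where $Q_0=1$ and
$$
Q_{i+1}=u(1-u)Q_i'+\bigl[k-nu-1-i+(1+2i)u\bigr]Q_i .
$$
By induction, the polynomial $(np(1-p))^{-i/2}Q_i(p+\tau x)$ converges coefficientwise to $\varphi^{(i)}(x)/\varphi(x)$. The function $\psi_n^{(i)}$ is the product of this polynomial, a constant $1+o(1)$, and the Beta$(k-i,\,n-k+1-i)$ density under the same change of variable. That density is log-concave and tends to $\varphi$ by Stirling's formula. It is therefore bounded by $Ce^{-c|x|}$ for large $n$, and (5.3) follows.

For $d=1$, formulas (5.1)–(5.3) give
$$
V_1=\frac{\mu(1-\mu)}n-\frac{\tau}{n\sqrt\pi}\,(1+o(1)).
$$
Since $\operatorname{Var}U_{k:n}=\mu(1-\mu)/(n+2)$, this proves (2.3) for $m=1$.

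Let $d\ge2$ be fixed and $r>d$. Integration by parts shows that the first term of (5.2) contributes $O(\mu(1-\mu)n^{-d})=o(\tau/n)$ to $V_d$. In the second term, substitute $u=p+\tau x$ and $z=p+\tau y$. By (5.3),
$$
\frac n\tau V_d\to-\frac1{(d-1)!}\iint(x-y)_+\,\varphi^{(d-1)}(x)\,\varphi^{(d-1)}(y)\,dx\,dy
=\frac1{(d-1)!}\int\bigl(\varphi^{(d-2)}\bigr)^2
=\frac{\Gamma(d-3/2)}{2\pi\,\Gamma(d)} .
$$
The last two steps use integration by parts and Plancherel's identity. The limit equals $\gamma_{d-1}-\gamma_d$, where $\gamma_d=\Gamma(d-1/2)/(\pi\Gamma(d))$ and $\gamma_1=\pi^{-1/2}$. Summation over $2\le d\le m$ gives (2.3). $\square$

## 6. Appendix

The first two lemmas are standard, and we include their short proofs. Recall that $\phi_0(x)=\mathbf 1\{x>0\}$ and $\phi_1(x)=x_+$.

**Lemma 6.1.** *For $j\in\{0,1\}$, $m\ge1$ and $R>0$, there is a polynomial $q$ of degree at most $m-1$ such that*
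$$
|\phi_j(x)-q(x)|\le C(R/m)^j(1+m|x|/R)^{-2},\qquad|x|\le R .
$$

*Proof.* By scaling we may take $R=1$. For $m\le2$ take $q=0$. Otherwise let $d$ be the largest odd integer with $4d-1\le m$, so that $d\ge m/11$. The function
$$
J(x)=c_d\Bigl(\frac{\sin(d\arcsin x)}x\Bigr)^4
$$
is an even polynomial of degree $4d-4$. Choose $c_d$ so that $\int_{-1}^1J=1$.

The fraction is at most $\min(d,1/|x|)$ in absolute value, and it is at least $2d/\pi$ for $|x|\le1/d$. Hence $J(x)\le Cd(1+d|x|)^{-4}$. Put $q_0(x)=\int_{-1}^xJ$ and $q_1(x)=\int_{-1}^xq_0$. By symmetry,
$$
|\phi_0(x)-q_0(x)|=\int_{|x|}^1J(y)\,dy,\qquad|\phi_1(x)-q_1(x)|=\int_{|x|}^1(y-|x|)J(y)\,dy .
$$
So $q=q_j$ has the required property. $\square$

**Lemma 6.2.** *Let $\mathsf b(i)$ be the probabilities of a binomial law with $N$ trials, mean $\mu$ and variance $\tau^2>0$. Then*
$$
\mathsf b(i)\ge\Bigl(\frac N{8i(N-i)}\Bigr)^{1/2}e^{-(i-\mu)^2/\tau^2},\qquad0<i<N. \tag{6.1}
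$$
*If $s$ is an integer with $2\le s\le\tau^2/8$, then, with $\theta_0=e^{-3}/\sqrt{12}$,*
$$
\sum_i\mathsf b(i)\wedge\mathsf b(i+s)\ge\theta_0\exp(1-2s^2/\tau^2).
$$

*Proof.* Stirling's bounds give
$$
\binom Ni\ge\Bigl(\frac N{8i(N-i)}\Bigr)^{1/2}\frac{N^N}{i^i(N-i)^{N-i}}.
$$
Since the Kullback–Leibler divergence is at most the $\chi^2$ divergence, (6.1) follows.

For the second assertion, note that $\tau\ge4$. There are at least $\tau$ integers $i$ with $|i-\mu|\le\tau$. For each of them, both $i$ and $i+s$ are within $\tau+s\le\tau^2/2$ of $\mu$. On this range, $0<x(N-x)/N\le3\tau^2/2$. By (6.1), both $\mathsf b(i)$ and $\mathsf b(i+s)$ are at least $(12\tau^2)^{-1/2}\exp(-2-2s^2/\tau^2)$. Summation completes the proof. $\square$

The last lemma imposes no bound on the polynomial at the points where the approximation fails. This is why Theorem 2.2 needs no moment assumptions on the kernels.

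**Lemma 6.3.** *Let $m\ge1$, let $M\ge6m$ be even, and let $\delta\ge0$. Suppose that $h:\{0,\dots,M\}\to\mathbb R$ vanishes at the even integers, and put*
$$
\Lambda=\{l:\ |l-M/2|\le m,\ |h(l)|>8\delta\}.
$$
*Then every real polynomial $\Phi$ of degree at most $m$ satisfies*
$$
\#\bigl\{\sigma\in\{0,1\}^M:\ |\Phi(\sigma)-h(|\sigma|)|>\delta\bigr\}\ge\frac{|\Lambda|}9\binom M{M/2-3m}.
$$

*Proof.* We use the counting inner product on functions on the cube, and regard $h$ and $\mathbf 1_\Lambda$ as functions of $\sigma$ through its level $|\sigma|$. Let $\mathcal B$ be the exceptional set in the statement. Let $\mathcal P$ be the space of polynomials of degree less than $M/2-m$, and let $\Pi$ be the orthogonal projection onto it.

a) If $q\in\mathcal P$, then $(\Phi q)^2$ has degree less than $M$, so it is orthogonal to $(-1)^{|\sigma|}$. Thus $\Phi q$ has the same norm on the odd levels as on the even levels. If $q$ also vanishes on $\mathcal B$, then
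$$
\|hq\|\le\|\Phi q\,\mathbf 1_{\rm odd}\|+\delta\|q\|=\|\Phi q\,\mathbf 1_{\rm even}\|+\delta\|q\|\le2\delta\|q\|. \tag{6.2}
$$

b) Let $\mathcal A$ be the adjacency operator of the cube. A Walsh character of degree $i$ has eigenvalue $M-2i$. Hence $\Pi$ is the spectral projection of $\mathcal A$ onto $(2m,\infty)$.

We use the following classical fact; see [13, Theorem 1.2]. The functions on the cube have an orthonormal basis that splits into chains $(e_{-J},\dots,e_J)$, where $0\le J\le M/2$ depends on the chain. The function $e_u$ is supported on level $M/2+u$, and
$$
\mathcal Ae_u=\sqrt{\Theta-u(u+1)}\;e_{u+1}+\sqrt{\Theta-u(u-1)}\;e_{u-1},\qquad\Theta=J(J+1).
$$
Counting the basis vectors on level $M/2-3m$ shows that exactly $\binom M{M/2-3m}$ chains have $J\ge3m$.

Take such a chain and let $|u|\le m$. On the span of the chain, $\mathcal A$ has norm at most $2\sqrt\Theta$. Multiplication by $(-1)^{|\sigma|}$ anticommutes with $\mathcal A$ and maps $e_u$ to $\pm e_u$, so the spectral measure of $e_u$ is symmetric. Therefore
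$$
2\Theta-2m^2\le\|\mathcal Ae_u\|^2\le4m^2+8\Theta\,\|\Pi e_u\|^2 .
$$
Since $\Theta\ge9m^2$, this gives $\|\Pi e_u\|^2\ge1/6$.

c) Let $\mathcal Z$ be the span of the vectors $e_u$ with $J\ge3m$ and $M/2+u\in\Lambda$. Its dimension is $d=|\Lambda|\binom M{M/2-3m}$. The quadratic form $\|\Pi z\|^2$ on $\mathcal Z$ has eigenvalues in $[0,1]$, and by b) its trace is at least $d/6$. So at least $d/9$ of its eigenvalues are $1/16$ or more. Let $\mathcal Z'$ be the span of the corresponding eigenvectors.

Suppose that $|\mathcal B|<d/9$. Then there is a nonzero $z\in\mathcal Z'$ such that $q=\Pi z$ vanishes on $\mathcal B$. We have $\|z\|\le4\|q\|$, so $q\ne0$. Since $z$ is supported on the levels in $\Lambda$,
$$
\|q\|^2=\langle q,z\rangle\le\|\mathbf 1_\Lambda q\|\,\|z\|\le4\|\mathbf 1_\Lambda q\|\,\|q\|.
$$
It follows that $\|hq\|>8\delta\|\mathbf 1_\Lambda q\|\ge2\delta\|q\|$, which contradicts (6.2). $\square$
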